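# Global Convergence of Perturbed Softmax Policy Gradient with Linear Function Approximation: Reward Ordering Suffices, and So Do Four Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax policy gradient with linear function approximation (Lin-SPG) can converge to a suboptimal action even when a linear function of the features ranks all actions correctly. Existing guarantees therefore add angle conditions on triples of actions. We show that a vanishing Gaussian perturbation of the update makes these conditions unnecessary. With noise variance $(\ln t)^p/t$, preserving the reward ordering guarantees almost-sure global convergence for every constant learning rate if $p\ge1$, and does not if $0\le p<1$. When the parameter is also rescaled to a slowly growing norm, we determine the possible limits exactly for almost all features: they are the vertices of the feature polytope that beat their neighbors. Consequently, four fixed features solve every $K$-armed bandit with distinct means, with polylogarithmic expected regret for small constant learning rates. Three features do not suffice for $K\ge5$. The analysis extends to contextual bandits, and to finite-horizon MDPs whose features preserve only the ordering of $Q^\star$.

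**Keywords:** Softmax Policy Gradient, Linear Function Approximation, Stochastic Bandits, Global Convergence, Neighborly Polytopes

## 1 Introduction

Softmax policy gradient (PG) is well understood when every action has its own parameter. In this tabular setting it finds the optimal policy with exact gradients (Agarwal et al., 2021). In stochastic bandits it does so almost surely for every constant learning rate (Mei et al., 2024). Its expected regret is polylogarithmic for a small, horizon-dependent learning rate (Lattimore, 2026), and can be polynomial for a large one (Baudry et al., 2025).

Much less is known when $K$ actions share $d<K$ parameters. Most guarantees either require the features to represent the relevant values or pay for the approximation error (Agarwal et al., 2021; Chen et al., 2026). Mei et al. (2023) proposed a weaker requirement: some linear function of the features should rank the actions as the rewards do. Lin et al. (2025) showed that this is not enough for Lin-SPG, even with three actions and zero approximation error. They proved global convergence under the angle conditions
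$$\langle\phi_a-\phi_b,\ \phi_{a^\star}-\phi_{b'}\rangle\ge0\quad\text{whenever } r(a)>\max\{r(b),r(b')\},\tag{1}$$
with strict inequality if $a$ is the optimal action $a^\star$ or if $b=b'$.

These conditions involve the unknown rewards, and they can hold for all reward vectors only if $d\ge K-1$ (Remark 1). They therefore cannot certify a compact representation in advance. This leads to our question:

> *How little structure do the features need if the update may be slightly perturbed?*

**Contribution 1:** In Section 4, we add Gaussian noise of variance $(\ln t)^p/t$ to Lin-SPG. We prove that reward ordering alone guarantees almost-sure global convergence exactly when $p\ge1$.

**Contribution 2:** In Section 5, we also normalize the parameter, and we characterize all possible limits. This gives a necessary and sufficient condition for global convergence, valid for almost all features and every constant learning rate. Under this condition we bound the expected regret.

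**Contribution 3:** In Section 5.4, we show that four reward-independent features satisfy the condition for every $K$-armed bandit with distinct means. Four is optimal, and $O(\ln K)$ random features also work.

**Contribution 4:** In Section 6, we prove global convergence in finite-horizon Markov decision processes (MDPs) when the features preserve the ordering of $Q^\star$. Mei et al. (2023, Appendix C) suggested this condition for unperturbed Softmax PG.

Injected noise is classical in annealing (Gelfand and Mitter, 1991) and in escaping saddle points (Jin et al., 2017), and weight normalization is common in practice (Salimans and Kingma, 2016). Here the bad attractors lie at infinity, and the learning rate stays constant. Mei and Osband (2026) instead gate the gradient, with guarantees in the tabular case and a counterexample for shared parameters. Our proofs borrow three tools: comparison with a scaled separator (Ji and Telgarsky, 2018; Wu et al., 2024), exponential drift bounds (Hajek, 1982), and the barrier argument of Hopf's maximum principle (Hopf, 1927).

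## 2 Problem Formulation

There are $K\ge2$ actions and a finite set $\mathcal S$ of contexts, drawn independently from a distribution $\mu$ with full support. Action $a$ in context $s$ gives a reward in $[-R_{\max},R_{\max}]$ with mean $r(s,a)$. With a single context this is the multi-armed bandit of Lin et al. (2025), and we then omit $s$.

**Assumption 1 (Distinct Rewards).** $r(s,a)\ne r(s,b)$ for all $s$ and all $a\ne b$.

Given features $\phi(s,a)\in\mathbb R^d$, the policy and its expected reward are
$$\pi_\theta(a|s)\propto\exp\langle\phi(s,a),\theta\rangle,\qquad J(\theta)=\sum_{s,a}\mu(s)\,\pi_\theta(a|s)\,r(s,a).$$
A deterministic policy is a map $k:\mathcal S\to[K]$. The optimal one is $k^\star$, with value $J^\star$. We write $\pi_t=\pi_{\theta_t}$, and we say that $\pi_t$ converges to $k$ if $\pi_t(k(s)|s)\to1$ for all $s$. The regret is $\mathrm{Reg}_T=\sum_{t\le T}(J^\star-J(\theta_t))$.

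**Notation.** A *comparison* is a triple $j=(s,a,b)$ with $r(s,a)>r(s,b)$, and $\mathcal J$ is the set of comparisons. Let
$$f_j=\phi(s,a)-\phi(s,b),\qquad B=\max_j\|f_j\|,\qquad q_t(j)=\pi_t(a|s)\,\pi_t(b|s),\qquad q_t=\sum_jq_t(j).$$
The unit sphere is $\mathbb S$. The operators $\mathbb E_t$ and $\mathbb P_t$ condition on the history $\mathcal F_t$ before iteration $t$. Positive constants $c,C$ may change between lines. They may depend on the instance and the algorithm's inputs, but not on time or the sample path. Unless a statement is pathwise, the same holds for $O(\cdot)$, $o(\cdot)$ and "large $t$". Assumption 1 is in force throughout.

## 3 Limitations of Lin-SPG and a Perturbed Update

**Example 1** (Lin et al., 2025, Example 4). Let $\phi_1=(8,0)$, $\phi_2=(2,5)$, $\phi_3=(2,1)$ and $r=(12,8,4)$. The rewards are linear in the features, yet exact Lin-SPG fails from some initializations.

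Intuitively, near action 2 the gradient points along $\phi_2-\phi_3$. It drives $\pi_t(3)$ to about $1/t$ and, as a side effect, $\pi_t(1)$ to about $t^{-5/4}$, which is too small to correct the course. However, as in logistic regression (Soudry et al., 2018), the parameter travels a distance of only $O(\ln t)$. A random displacement of that size should be enough to escape.

Accordingly, for $p\ge0$ we set
$$\ell_t=\ln(t+2),\qquad\sigma_t^2=\ell_t^p/t.$$

> **Algorithm 1 (Perturbed Lin-SPG).** Input: $\theta_1$, $\eta>0$, $p\ge0$. For $t=1,2,\dots$:
> 1. Observe $s_t$, sample $a_t\sim\pi_t(\cdot|s_t)$, and receive the reward $R_t$.
> 2. Set $g_t=R_t\nabla_\theta\ln\pi_{\theta_t}(a_t|s_t)$ and draw an independent $\xi_t\sim N(0,I_d)$.
> 3. Set $\theta_{t+1}=\theta_t+\eta g_t+\sigma_t\xi_t$.

> **Algorithm 2 (Normalized Perturbed Lin-SPG).** Fix $1<\nu<p/2$, let $\rho_t=\ell_t^\nu$, and take $\|\theta_1\|=\rho_1$. Run Algorithm 1, rescaling $\theta_{t+1}$ to norm $\rho_{t+1}$ after each update.

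Without the noise, Algorithm 1 is stochastic Lin-SPG. Our convergence proofs use only the following properties of $g_t$, so they also cover exact gradients.

**Lemma 1.** *There are constants $0<\underline c\le\bar c$, depending only on the instance, and coefficients $c_t(j)\in[\underline c,\bar c]$ such that*
$$\bar g_t:=\mathbb E_tg_t=\sum_jc_t(j)\,q_t(j)\,f_j,\qquad\|g_t\|\le\bar c,\qquad\mathbb E_t\|g_t\|^2\le\bar c\,q_t.\tag{2}$$
*Moreover, (2) implies*
$$|\langle\theta_t,\bar g_t\rangle|\le C\,(q_t\ln t+1/t).\tag{3}$$

Complete proofs of all results are in the appendix.

## 4 Global Convergence under Reward Ordering

### 4.1 Stability of Deterministic Policies

The total injected variance is infinite, so we must first show that the noise does not destroy a good policy. For a deterministic policy $k$, let $\mathcal J_k$ be the set of comparisons of the form $(s,k(s),b)$. Define the margin of $k$ over the worse actions, and a target margin, by
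$$m_k(\theta)=\min_{j\in\mathcal J_k}\langle f_j,\theta\rangle,\qquad L_t=\ln(1/\sigma_t^2)\sim\ln t.$$
Fix $\chi\in(0,1)$, with $\chi=0.9$ unless stated otherwise. Time $n$ is *$k$-stable* if

- (a) $m_k(\theta_n)\ge\chi L_n$, and
- (b) $\pi_n(a|s)\le1/n$ whenever $r(s,a)>r(s,k(s))$.

Let $\mathcal A_k$ be the event that all but finitely many times are $k$-stable. On this event, $\pi_n$ converges to $k$.

**Lemma 2.** *Suppose that $\mathcal J_k\ne\emptyset$ and $m_k(u)>0$ for some $u\in\mathbb S$. Run either algorithm, and let $\tau$ be the first time $n\ge t$ that is not $k$-stable.*

*(i) There is $\eta_0>0$, independent of $\eta$, such that for large $t$ and all $N\ge t$, on the event $\{m_k(\theta_t)\ge L_t\}$,*
$$\mathbb P_t\big(N\le\tau<\infty,\ m_k(\theta_\tau)<\chi L_\tau\big)\le CN^{-\eta_0/\eta}.$$

*(ii) Suppose also that (a) implies (b) for large $n$, as it does for $k=k^\star$. Then $\mathbb P_t(\tau=\infty)\ge1/2$ on the same event for large $t$, and $\mathbb P(\mathcal A_k)>0$.*

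*Proof sketch.* Well below margin $L_n$, the gradient dominates the noise and pulls $\theta_n$ toward the convex set $\{m_k\ge L_n\}$. An exponential of the distance to this set is therefore a supermartingale up to $O(\sigma_n^2)$ per step. Its mean stays polylogarithmic, whereas violating (a) makes it polynomially large.

### 4.2 Guarantee of Global Convergence

**Assumption 2 (Reward Ordering; Mei et al., 2023).** Some $w\in\mathbb S$ satisfies $\langle w,f_j\rangle>0$ for all $j\in\mathcal J$.

**Theorem 1.** *Under Assumption 2, Algorithm 1 with $p\ge1$, any $\eta>0$ and any $\theta_1$ converges to $k^\star$ almost surely. Moreover, almost surely and with a path-dependent constant,*
$$\mathrm{Reg}_T=O\big((\ln T)^{(p+1)/2}(\ln\ln T)^2\big).$$

*Proof sketch.* Let $\Gamma$ be a large multiple of $(\ln T)^{(p+1)/2}$. By (3), up to time $T^2$ the gradient step does not increase $\|\theta-\Gamma w\|^2$ in expectation, whatever the learning rate. Between times $T$ and $T^2$, the noise moves $\theta$ a distance of order $\Gamma$. With constant probability $\theta$ therefore comes close to $\Gamma w$, where Lemma 2 applies.

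For $p=1$, this rate is within $(\ln\ln T)^2$ of the pathwise rate that Lin et al. (2025) obtain under (1). The exponent $p=1$ is sharp.

**Proposition 1.** *In Example 1, Algorithm 1 with $0\le p<1$ converges to the suboptimal action 2 with positive probability, for every $\eta$ and $\theta_1$.*

**Remark 1.** Condition (1) implies Assumption 2: sort the actions by decreasing reward and take $w\propto\sum_bM^b(\phi_1-\phi_b)$ with $M$ large. Assumption 2 is still restrictive. If $d<K-1$, Radon's theorem splits the actions into two groups whose convex hulls meet, and no linear function ranks one group above the other.

## 5 Global Convergence beyond Reward Ordering

We now study Algorithm 2. We assume $d\ge2$, except in the lower bound of Theorem 4.

### 5.1 Feature Conditions

For $x\in\mathbb S$, let $F_s(x)=\arg\max_a\langle\phi(s,a),x\rangle$. A comparison $(s,a,b)$ is *tied at $x$* if $a,b\in F_s(x)$. Let $k_x$ be the policy that picks the highest-reward action of $F_s(x)$ in each context $s$.

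**Assumption 3 (Facewise Ordering).** For each $x\in\mathbb S$, some $w\in\mathbb R^d$ satisfies $\langle w,f_j\rangle>0$ for all $j$ tied at $x$.

The *cell* of a policy $k$ is $\mathcal C_k=\{x\in\mathbb S:F_s(x)=\{k(s)\}\text{ for all }s\}$. We call $k$ *locally optimal* if $\mathcal C_k\ne\emptyset$ and $k_x=k$ for every $x$ in the closure of $\mathcal C_k$. Unlike (1), this notion and Assumption 3 are invariant under invertible linear changes of the features.

**Proposition 2.**

*(i) For Lebesgue-almost all features, Assumption 3 holds for all rewards.*

*(ii) Under Assumption 2, Assumption 3 holds and $k^\star$ is the only locally optimal policy.*

*(iii) With one context and under Assumption 3, an action is locally optimal if and only if it is a vertex of $\mathrm{conv}\{\phi_1,\dots,\phi_K\}$ with a higher reward than every adjacent vertex.*

### 5.2 Guarantee of Global Convergence

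The direction $x_t=\theta_t/\rho_t$ receives noise of variance $h_t=\sigma_t^2/\rho_t^2=\ell_t^{p-2\nu}/t$. Its natural clock is $V_t=\sum_{n<t}h_n$.

**Lemma 3.** *Let Assumption 3 hold, and let $U\subseteq\mathbb S$ be an open set that meets the cell of every locally optimal policy. There are $\beta,\Lambda>0$ such that, for large $t$,*
$$\mathbb P_t\big(x_n\in U\text{ for some }n\ge t\text{ with }V_n-V_t\le\Lambda\big)\ge\beta.\tag{4}$$

**Theorem 2.** *Under Assumption 3, for any $\eta>0$ and any initialization, Algorithm 2 converges almost surely to a locally optimal policy. Every locally optimal policy is the limit with positive probability. Hence the algorithm converges to $k^\star$ almost surely if and only if $k^\star$ is the only locally optimal policy.*

*Proof sketch.* Since $\rho_t\gg\ln t$, only nearly tied comparisons contribute to the gradient. The noise can therefore carry $x_t$ anywhere within a cell. At a boundary, Assumption 3 shows that the gradient cannot prevent a move into the best adjacent cell. Chaining such moves gives Lemma 3, and Lemma 2 then keeps the iterate in a locally optimal cell.

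With one context, the condition in Theorem 2 says that $a^\star$ is a vertex and that the rewards are unimodal on the edge graph of the feature polytope. Combes and Proutiere (2014) study bandits that are unimodal on a given graph. Algorithm 2 never computes this graph.

### 5.3 Rate of Convergence

**Theorem 3.** *Let Assumption 3 hold, and let $k^\star$ be the only locally optimal policy. There is an instance-dependent $\eta_0>0$ such that, for every $\eta>0$ and $T\ge1$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\,\ell_T^{\,p-\nu+1}+C\sum_{N\le T}N^{-\eta_0/\eta}.$$
*In particular, for any $\epsilon>0$, the choices $\nu=1+\epsilon$, $p=2+3\epsilon$ and $\eta\le\eta_0$ give $\mathbb E\,\mathrm{Reg}_T=O((\ln T)^{2+2\epsilon})$.*

*Proof sketch.* A stable phase costs $O(\rho_TV_T)$ in expectation. A loss of stability at time $N$ is repaired in expected time $O(N)$, and Lemma 2 bounds the probability of such a loss.

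The rate in expectation of Lin et al. (2025) is conditional on $\mathbb E[(\inf_t\pi_t(a^\star))^{-2}]$ being finite. Theorem 3 needs no hypothesis on the trajectory. Its constant is instance-dependent, and we do not claim that it is polynomial in $K$.

### 5.4 Features That Work for All Rewards

**Theorem 4.** *Consider $K$-armed bandits with distinct means.*

*(i) Let $\omega_a=2\pi a/K$ and*
$$\phi_a=(\cos\omega_a,\ \sin\omega_a,\ \cos2\omega_a,\ \sin2\omega_a).$$
*For every reward vector, learning rate and initialization, Algorithm 2 converges to the optimal action almost surely and satisfies the bound of Theorem 3.*

*(ii) Independent uniform features on $\mathbb S$ with $d\ge18\ln(K^2/\delta)$ have the same property with probability at least $1-\delta$.*

*(iii) If $d\le3$ and $K\ge5$, every feature matrix admits rewards on which both algorithms fail with positive probability, for every learning rate and initialization.*

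*Proof sketch.* The features in (i) span a cyclic polytope, in which every two vertices are adjacent. This construction goes back to Carathéodory (see Gale, 1963). Every suboptimal action then has a better neighbor. In dimension three the edge graph is planar, so it cannot be complete.

Purpose-built bandit algorithms with constant memory are known (Liau et al., 2018). Theorem 4 shows that a gradient method needs only four learned parameters, with no relation assumed between features and rewards.

## 6 Global Convergence: Finite-Horizon MDPs

Consider an MDP with bounded rewards and finite layers of states $\mathcal S_1,\dots,\mathcal S_H$, where transitions lead from each layer to the next. We assume exploring starts: episodes begin from a distribution $\mu$ with full support on all states.

Each layer has its own parameter vector, updated once per episode with independent noise. If the episode visits the layer at $(s,a)$, its gradient estimate is the reward-to-go times $\nabla\ln\pi(a|s)$. Otherwise the estimate is zero. We view each layer as a contextual bandit with mean rewards $Q^\star$, the optimal action values, and we require Assumption 1 of these bandits.

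**Theorem 5.** *For any $\eta>0$ and any initialization, the policy converges almost surely to the optimal policy in each of the following cases.*

*(i) Every layer satisfies Assumption 2 and runs Algorithm 1 with $p\ge1$.*

*(ii) Every layer satisfies the hypotheses of Theorem 3 and runs Algorithm 2.*

*Proof sketch.* Once the later layers are near their limits, $Q^{\pi_t}$ ranks the actions of the current layer as $Q^\star$ does. Then (2) holds, and backward induction applies.

Case (i) includes linearly realizable $Q^\star$. It assumes nothing about the values of other policies.

## 7 Conclusions and Future Work

Noise of variance $(\ln t)/t$ makes reward ordering sufficient for the global convergence of Softmax PG. With normalization and slightly more noise, the limits are determined by the edge graph of the feature polytope, and four features suffice for every bandit with distinct means.

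These results concern the perturbed algorithms, and they leave three questions open. Does Theorem 4(i) hold without normalization? Can its regret constant be made polynomial in $K$? Can Theorem 5 be extended to parameters shared across layers?

# Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 1

We have $\nabla\ln\pi_\theta(a|s)=\phi(s,a)-\sum_b\pi_\theta(b|s)\phi(s,b)$, so $\|g_t\|\le R_{\max}B$. The identity
$$\mathrm{Cov}_\pi(X,Y)=\sum_{a<b}\pi(a)\pi(b)(X_a-X_b)(Y_a-Y_b)$$
gives the formula for $\bar g_t$, with $c_t(j)=\mu(s)(r(s,a)-r(s,b))$. It also gives $\mathbb E_t\|g_t\|^2\le R_{\max}^2B^2q_t$.

For (3), note that
$$|\langle\theta_t,f_j\rangle|=|\ln\pi_t(a|s)-\ln\pi_t(b|s)|\le\ln(1/q_t(j)),$$
and that $z\ln(1/z)=z\ln t+z\ln\frac1{zt}\le z\ln t+1/t$ for $z>0$. ∎

### A.2 Additional Properties

**Lemma 4.** *In Algorithm 2, let $v_t=(\eta g_t+\sigma_t\xi_t)/\rho_t$. Then*
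$$\|x_{t+1}-x_t\|\le2\|v_t\|,\qquad x_{t+1}-x_t=v_t-\langle x_t,v_t\rangle x_t+O(\|v_t\|^2),\tag{5}$$
$$\mathbb E_t[x_{t+1}-x_t]=\eta\bar g_t/\rho_t+o(q_t/\rho_t)+O(h_t).\tag{6}$$
*In both algorithms, $\Delta=\theta_{t+1}-\theta_t$ satisfies*
$$\|\Delta\|\le2\eta\|g_t\|+2\sigma_t\|\xi_t\|+C\sigma_t^2,\qquad\mathbb E_t\Delta=\eta\bar g_t+o(q_t)+O(\sigma_t^2).\tag{7}$$

*Proof.* Almost surely $x_t+v_t\neq0$ and $x_{t+1}=(x_t+v_t)/\|x_t+v_t\|$. Normalizing moves $x_t+v_t$ by at most $\|v_t\|$, which gives the first part of (5). The second part is Taylor's theorem when $\|v_t\|\le1/2$, and follows from the first part otherwise.

By (2), $\mathbb E_t\|v_t\|^2\le C(q_t/\rho_t^2+h_t)$. By (3),
$$|\mathbb E_t\langle x_t,v_t\rangle|\le C(q_t\ln t+1/t)/\rho_t^2.$$
Since $\ln t=o(\rho_t)$ and $1/t\le\sigma_t^2$, we obtain (6).

For Algorithm 1, (7) is immediate. For Algorithm 2, write $\Delta=\rho_t(x_{t+1}-x_t)+(\rho_{t+1}-\rho_t)x_{t+1}$. Then apply (5), (6) and $\rho_{t+1}-\rho_t=O(\ell_t^{\nu-1}/t)=O(\sigma_t^2)$. ∎

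## B Proofs of Section 4

### B.1 Proof of Lemma 2

Let $\gamma=m_k(u)$. Fix a large $k$-stable time $n$, and write $m=m_k(\theta_n)$ and $m^{(j)}=\langle f_j,\theta_n\rangle$.

**The gradient at a stable time.** Actions worse than $k(s)$ have probability at most $e^{-m}=o(1)$, and better ones have probability at most $1/n$. Hence $\pi_n(k(s)|s)\ge1/2$.

For $j\in\mathcal J_k$ we have $q_n(j)=\pi_n(k(s)|s)^2e^{-m^{(j)}}$. Every other comparison involves a better action or two worse ones. Therefore
$$q_n\le|\mathcal J|\Big(e^{-m}+\frac1n\Big),\qquad\bar g_n=G+O\Big(e^{-2m}+\frac1n\Big),\qquad G=\sum_{j\in\mathcal J_k}c'_j\,e^{-m^{(j)}}f_j,\tag{8}$$
with $c'_j\in[\underline c/4,\bar c]$. For $k=k^\star$, the terms $1/n$ are absent.

**The potential.** Let $\hat\theta$ be the projection of $\theta_n$ onto the convex set $\{m_k\ge L_n\}\subseteq\mathbb R^d$, and let $D_n=\|\theta_n-\hat\theta\|$. The function $m_k$ is $B$-Lipschitz and grows at rate at least $\gamma$ along $u$. Thus
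$$\gamma D_n\le(L_n-m)_+\le BD_n.\tag{9}$$
For large $n$ we have $0\le L_{n+1}-L_n\le1/n\le\sigma_n^2$. The point $\hat\theta+(L_{n+1}-L_n)u/\gamma$ has margin at least $L_{n+1}$, so
$$D_{n+1}\le\|\theta_n-\hat\theta+\Delta\|,\qquad\Delta:=\theta_{n+1}-\theta_n-(L_{n+1}-L_n)u/\gamma.$$
This $\Delta$ also satisfies (7).

The function $\psi(z)=\exp\sqrt{1+\|z\|^2}$ satisfies $\nabla^2\psi\preceq2\psi I$ and $\psi(z+y)\le\psi(z)e^{\|y\|}$. Let $\lambda=\kappa/\eta$, with $\kappa\in(0,1]$ chosen below, and define
$$W_n=\exp\sqrt{1+\lambda^2D_n^2},\qquad\zeta=\frac{\lambda(\theta_n-\hat\theta)}{\sqrt{1+\lambda^2D_n^2}}.$$
Taylor's theorem gives
$$W_{n+1}\le W_n\big(1+\lambda\langle\zeta,\Delta\rangle+\lambda^2\|\Delta\|^2e^{\lambda\|\Delta\|}\big).$$

By (7), $\|\Delta\|\le2\eta\|g_n\|+Y$, where $Y=2\sigma_n\|\xi_n\|+C\sigma_n^2$ is independent of $(\mathcal F_n,g_n)$. For large $n$ we have $\mathbb Ee^{\lambda Y}\le2$ and $\mathbb E[Y^2e^{\lambda Y}]\le C\sigma_n^2$. Hence
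$$\lambda^2\,\mathbb E_n\big[\|\Delta\|^2e^{\lambda\|\Delta\|}\big]\le16\kappa^2\bar c\,e^{2\bar c}q_n+C\sigma_n^2.$$
Let $C_1=16\bar c\,e^{2\bar c}|\mathcal J|$. Using (7), (8) and $\|\zeta\|\le1$, we obtain
$$\mathbb E_nW_{n+1}\le W_n\Big(1+\kappa\langle\zeta,G\rangle+\big(C_1\kappa^2+o(1)\big)e^{-m}+C\sigma_n^2\Big).\tag{10}$$

**The drift.** Suppose $D_n>0$. For $j\in\mathcal J_k$, (9) gives
$$\langle\theta_n-\hat\theta,f_j\rangle\le m^{(j)}-L_n\le(m^{(j)}-m)-\gamma D_n.$$
Since $ze^{-z}\le1$ and some $j$ has $m^{(j)}=m$,
$$\langle\theta_n-\hat\theta,G\rangle\le e^{-m}\big(\bar c\,|\mathcal J|-\underline c\gamma D_n/4\big).$$
Let $c_1=\underline c\gamma/16$. It follows that $\langle\zeta,G\rangle\le-c_1e^{-m}$ whenever $D_n\ge\max\{1/\lambda,\ 8\bar c|\mathcal J|/(\underline c\gamma)\}$.

Choose $\kappa=\min\{1,c_1/(2C_1)\}$, which does not depend on $\eta$. For such $D_n$, the bracket in (10) is at most $1-\kappa c_1e^{-m}/4+C\sigma_n^2$. By (9), $e^{-m}\ge\sigma_n^2e^{\gamma D_n}$. So the bracket is at most 1 once $D_n$ exceeds a constant $D_0$.

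If $D_n\le D_0$, then $W_n\le C$ and $e^{-m}\le\sigma_n^2e^{BD_0}$, so the bracket is at most $1+C\sigma_n^2$. In both cases,
$$\mathbb E_nW_{n+1}\le W_n+C\sigma_n^2.$$

**Conclusion.** On $\{m_k(\theta_t)\ge L_t\}$ we have $W_t=e$, so $\mathbb E_tW_{\tau\wedge2N}\le C\ell_N^{p+1}$. Put $\eta_0=\kappa(1-\chi)/(4B)$. If $m_k(\theta_\tau)<\chi L_\tau$, then (9) and $L_\tau\ge\frac12\ln\tau$ give
$$W_\tau\ge e^{\lambda(1-\chi)L_\tau/B}\ge\tau^{2\eta_0/\eta}.$$
By Markov's inequality, this happens with $\tau\in[N,2N]$ with probability at most $C\ell_N^{p+1}N^{-2\eta_0/\eta}\le CN^{-\eta_0/\eta}$. Summing over $N,2N,4N,\dots$ proves (i).

For (ii), stability can be lost only through (a), so (i) with $N=t$ gives the first claim. For large $t$, the set $\{m_k>L_t\}$ is open and nonempty, and for Algorithm 2 it contains $\rho_tu$. The Gaussian noise puts $\theta_t$ in this set with positive probability. Hence $\mathbb P(\mathcal A_k)>0$. ∎

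### B.2 Proof of Theorem 1

Let $\gamma=\min_j\langle w,f_j\rangle>0$. Fix a large $T$, and let $\Gamma=\Gamma_T=C_*\ell_T^{(p+1)/2}$, with $C_*\ge\max\{1,4/\gamma\}$ chosen below. For $n\le T^2$, and in this proof only, put
$$z_n=\frac{\theta_n}\Gamma-w,\qquad v_n=\frac{\eta g_n+\sigma_n\xi_n}\Gamma,\qquad h_n=\frac{\sigma_n^2}{\Gamma^2},\qquad b_n=\frac{\eta\,\underline c\,\gamma\,q_n}\Gamma.$$
The process $y_n=1-\|z_n\|^2$ has increments $\Delta_n=-2\langle z_n,v_n\rangle-\|v_n\|^2$. By (2) and (3),
$$\Gamma^2\,\mathbb E_n\Delta_n\ge2\eta\,\underline c\,\gamma\,\Gamma q_n-C(\ell_Tq_n+\sigma_n^2),$$
where $C$ does not depend on $C_*$. Since $p\ge1$, we have $\Gamma\ge C_*\ell_T$. A large enough $C_*$ therefore gives
$$\mathbb E_n\Delta_n\ge b_n-Ch_n\qquad(n\le T^2).\tag{11}$$
We also have $\sum_{n\le T}h_n\le C$ and $\sum_{T\le n<T^2}h_n\ge1/(2C_*^2)$. Summing (11) and using $y_n\le1$ yields
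$$\mathbb E\|\theta_T/\Gamma_T-w\|^2\le C,\qquad\mathbb E\sum_{n\le T}q_n\le C\,\Gamma_T.\tag{12}$$

**Reaching a large margin.** Fix an integer $M\ge1$ and let $\epsilon=\gamma/(2B)\le1/2$. We apply Lemma 5 (Appendix E) on $[T,T^2]$, with $y_-=-M$, $y_0=1-M$ and $y_+=1-\epsilon^2$.

When $y_n\in[y_-,y_+]$, we have $\epsilon^2\le\|z_n\|^2\le M+1$. Consequently,
$$\Delta_n^2\ge4\langle z_n,v_n\rangle^2-C\|v_n\|^3,\qquad|\Delta_n|^3\le C(\|v_n\|^3+\|v_n\|^6).$$
The independence of $\xi_n$ gives $\mathbb E_n\langle z_n,v_n\rangle^2\ge\epsilon^2h_n$. By (2), as $T\to\infty$,
$$\mathbb E_n(\|v_n\|^3+\|v_n\|^6)\le C(q_n/\Gamma^3+h_n^{3/2})=o(b_n+h_n).$$
Together with (11), this verifies the hypotheses of Lemma 5 for $T\ge T_0(M)$.

So on $\{\|z_T\|^2\le M\}$, with conditional probability at least some $\beta_M>0$, there is $n\in[T,T^2]$ with $\|z_n\|<\epsilon$. At the first such time,
$$m_{k^\star}(\theta_n)\ge\Gamma(\gamma-B\epsilon)\ge2\ell_T\ge L_n.$$
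Lemma 2(ii) now gives $\mathbb P_T(\mathcal A_{k^\star})\ge\beta_M/2$ on $\{\|z_T\|^2\le M\}$.

**Almost-sure convergence.** By (12) and Fatou's lemma, $\liminf_T\|\theta_T/\Gamma_T-w\|^2<\infty$ almost surely. Hence $\limsup_T\mathbb P_T(\mathcal A_{k^\star})>0$ almost surely. Lévy's zero–one law gives $\mathbb P(\mathcal A_{k^\star})=1$.

**Regret.** At large $k^\star$-stable times, $\pi_n(k^\star(s)|s)\ge1/2$, so
$$J^\star-J(\theta_n)\le4R_{\max}\,q_n.\tag{13}$$
Let $T_i=\lceil\exp(e^i)\rceil$. By (12), Markov's inequality and the Borel–Cantelli lemma, almost surely $\sum_{n\le T_i}q_n\le i^2\Gamma_{T_i}$ for all but finitely many $i$. Since $\Gamma_{T_{i+1}}\le C\Gamma_{T_i}$, the regret bound follows. ∎

### B.3 Proof of Proposition 1

For $k=2$ we have $m_2(\theta)=4\theta(2)$ and $\langle\phi_2-\phi_1,\theta\rangle=\frac54m_2(\theta)-6\theta(1)$. So for large $n$,
$$m_2(\theta_n)\ge0.9L_n\ \text{ and }\ |\theta_n(1)|\le L_n/100\quad\Longrightarrow\quad\pi_n(1)\le e^{-1.065L_n}\le n^{-1.05}.\tag{14}$$
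Fix a large $t$ and work on the event $\{m_2(\theta_t)\ge L_t,\ |\theta_t(1)|\le1\}$, which has positive probability. Let $\tau$ be as in Lemma 2, and let $\tau'$ be the first $n\ge t$ with $|\theta_n(1)|>L_n/100$.

If $\tau<\tau'$, then (14) forces $m_2(\theta_\tau)<0.9L_\tau$. By Lemma 2(i), this has conditional probability $o(1)$ as $t\to\infty$.

Suppose instead that $\tau'\le\tau$ and $\tau'<\infty$. With $X_n=\sum_{i<n}\sigma_i\xi_i(1)$, we have
$$\frac{L_{\tau'}}{100}<1+\eta\sum_{t\le n<\tau\wedge\tau'}|g_n(1)|+|X_{\tau'}-X_t|.$$
Here $g_n(1)=6R_n(\mathbf 1\{a_n=1\}-\pi_n(1))$. By (14), the sum has conditional mean at most $12R_{\max}\sum_{n\ge t}n^{-1.05}=o(1)$.

Since $p<1$, we have $\sum_n\sigma_n^2/\ell_n^2<\infty$, so Kolmogorov's strong law gives $X_n/\ell_n\to0$ almost surely. The variable $\sup_{n\ge t}|X_n-X_t|/L_n$ therefore tends to 0 as $t\to\infty$, and it is independent of $\mathcal F_t$. So this case also has conditional probability $o(1)$.

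Hence $\tau=\tau'=\infty$ with positive probability, and then $\pi_n(2)\to1$. ∎

## C Proofs of Section 5

### C.1 Proof of Proposition 2

(i) Choose $a_s\in F_s(x)$ for each $s$, and consider the vectors $\phi(s,a)-\phi(s,a_s)$ for $s\in\mathcal S$ and $a\in F_s(x)\setminus\{a_s\}$. Each involves a feature vector that appears in no other, and there are finitely many families of this form. So for almost all features, any $d$ or fewer members of any such family are linearly independent.

Our vectors lie in $x^\perp$, so there are fewer than $d$ of them and they are independent. We can therefore solve
$$\langle w,\phi(s,a)-\phi(s,a_s)\rangle=r(s,a)-r(s,a_s)$$
for all of them at once. This $w$ satisfies Assumption 3 at $x$.

(ii) Assumption 3 is immediate. Since $w\in\mathcal C_{k^\star}$, the policy $k^\star$ is locally optimal. For $k\ne k^\star$ with a nonempty cell, take $x\in\mathcal C_k$ not parallel to $w$. As $\lambda$ grows from 0, the direction of $x+\lambda w$ eventually leaves $\mathcal C_k$. At the first exit, some action $a$ catches up with $k(s)$ in some context $s$. Then $\langle w,\phi(s,a)-\phi(s,k(s))\rangle>0$, so $a$ is better than $k(s)$, and $k$ is not locally optimal.

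(iii) Every vertex and every edge is exposed by a unit vector, since $d\ge2$. By Assumption 3, no two actions share a vertex. So $\mathcal C_k\ne\emptyset$ exactly when $\phi_k$ is a vertex, and its closure is then $\{x:k\in F(x)\}$. Hence a locally optimal action beats all adjacent vertices.

Conversely, suppose that $F(x)$ contains a vertex $k$ and a better action. The linear function $\langle w,\cdot\rangle$ from Assumption 3 is then not maximized at $\phi_k$ over the face exposed by $x$. It therefore increases along some edge of that face leaving $\phi_k$. The other endpoint is a better adjacent vertex. ∎

### C.2 Proof of Lemma 3

Call $x\in\mathbb S$ *good* if it has a neighborhood $\mathcal N$ such that, for some $\beta,\Lambda>0$ and all large $t$, (4) holds on $\{x_t\in\mathcal N\}$. The set $\mathcal G$ of good points is open and contains $U$. By compactness, it suffices to show that $\mathcal G=\mathbb S$.

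**Claim I.** *Let $u\in\mathcal G$, and let $\mathcal B=\{x\in\mathbb S:\langle u,x\rangle\ge y_-\}$ be a cap with $0<y_-<1$. Suppose that $\langle u,f_j\rangle>0$ for every $j$ tied at some point of $\mathcal B$. Then every $x$ with $\langle u,x\rangle>y_-$ is good.*

A comparison $j$ with $\langle u,f_j\rangle\le0$ is tied nowhere on the compact set $\mathcal B$. So there is $\delta>0$ such that, at every point of $\mathcal B$, one of its two actions scores at least $\delta$ below the maximum. When $x_n\in\mathcal B$, this gives $q_n(j)\le e^{-\delta\rho_n}=o(h_n)$. By (2), it follows that $\langle u,\bar g_n\rangle\ge cq_n-Ch_n$.

Let $y_n=\langle u,x_n\rangle$, with increments $\Delta_n$. By (6), when $x_n\in\mathcal B$ and $n$ is large,
$$\mathbb E_n\Delta_n\ge b_n-Ch_n,\qquad b_n=cq_n/\rho_n.$$
Choose $y_+\in(y_-,1)$ so that $\{\langle u,\cdot\rangle>y_+\}$ lies in the neighborhood witnessing that $u$ is good. By (5),
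$$\Delta_n^2\ge\langle u-y_nx_n,v_n\rangle^2-C\|v_n\|^3,\qquad|\Delta_n|^3\le8\|v_n\|^3.$$
For $y_n\in[y_-,y_+]$, the squared inner product has conditional mean at least $(1-y_+^2)h_n$. Also
$$\mathbb E_n\|v_n\|^3\le C(q_n/\rho_n^3+h_n^{3/2})=o(b_n+h_n).$$

Take $y_0\in(y_-,\langle u,x\rangle)$, and let $t'$ be the first time with $V_{t'}-V_t\ge1$. For large $t$, Lemma 5 applies on $[t,t']$. On $\{y_t\ge y_0\}$, with probability bounded below, the iterate enters the neighborhood of $u$ at a time $n$ with $V_n-V_t\le2$. Applying the goodness of $u$ at the entrance time proves the claim.

**Claim II.** *If a cell meets $\mathcal G$, it is contained in $\mathcal G$.*

Let $x\in\mathcal C_k$ be a limit of good points. Choose a good $u$ so close to $x$ that some cap centered at $u$ lies in $\mathcal C_k$ and has $x$ in its interior. No comparison is tied on this cap, so $x$ is good by Claim I. Thus $\mathcal G\cap\mathcal C_k$ is both open and closed in $\mathcal C_k$. The cell is connected, being the radial projection of a convex cone that avoids the origin. The claim follows.

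**Claim III.** *For every $x\in\mathbb S$, the cell $\mathcal C_{k_x}$ is nonempty. If it is contained in $\mathcal G$, then $x$ is good.*

All $x'$ in some neighborhood of $x$ satisfy $F_s(x')\subseteq F_s(x)$ for all $s$. Take $w$ from Assumption 3, and let $u=(x+\epsilon w)/\|x+\epsilon w\|$ with $\epsilon>0$ small. Then $\langle u,f_j\rangle>0$ for every $j$ tied at $x$, so $u\in\mathcal C_{k_x}$. For small $\epsilon$, some cap centered at $u$ lies in the neighborhood and has $x$ in its interior. If $u$ is good, Claim I applies to this cap.

**Putting everything together.** We show that every nonempty cell lies in $\mathcal G$, by downward induction on $\sum_sr(s,k(s))$.

If $k$ is locally optimal, its cell meets $U$, and Claim II applies. Otherwise, some $x$ in the closure of $\mathcal C_k$ has $k_x\ne k$. Since $k(s)\in F_s(x)$ for all $s$, the policy $k_x$ has a strictly larger reward sum. By the induction hypothesis and Claim III, $x$ is good. The open set $\mathcal G$ then meets $\mathcal C_k$, and Claim II applies again.

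Finally, Claim III gives $\mathcal G=\mathbb S$. ∎

### C.3 Proof of Theorem 2

Let $k$ be locally optimal, and fix $u_k\in\mathcal C_k$. We first check the hypotheses of Lemma 2(ii).

The cell is a nonempty proper open subset of the connected sphere, so it has a boundary point. There some $k(s)$ ties with another action, which must be worse. Hence $\mathcal J_k\ne\emptyset$, and $m_k(u_k)>0$.

Let $x\in\mathbb S$ satisfy $m_k(x)\ge0$. By concavity, $m_k>0$ on the segment $[u_k,x)$, so the segment avoids the origin. Suppose that at some point of $[u_k,x]$ a better action scores at least as high as $k(s)$. The first such point, once normalized, lies in the closure of $\mathcal C_k$ and contradicts local optimality.

By compactness, there is $\delta>0$ such that every better action scores at least $\delta$ below $k(s)$ on $\{x\in\mathbb S:m_k(x)\ge0\}$. So for large $n$, (a) implies that better actions have probability at most $e^{-\delta\rho_n}\le1/n$, which is (b). Lemma 2(ii) gives $\mathbb P(\mathcal A_k)>0$.

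Now take unions over the locally optimal policies:
$$U=\bigcup_k\{x\in\mathbb S:m_k(x)>m_k(u_k)/2\},\qquad\mathcal A=\bigcup_k\mathcal A_k.$$
Since $L_n=o(\rho_n)$, for large $n$ the event $x_n\in U$ implies $m_k(\theta_n)\ge L_n$ for some locally optimal $k$. Lemmas 3 and 2(ii) give $\mathbb P_t(\mathcal A)\ge\beta/2$ for all large $t$. By Lévy's zero–one law, $\mathbb P(\mathcal A)=1$. ∎

### C.4 Proof of Theorem 3

Keep $U$ and $u=u_{k^\star}$ from Appendix C.3, take $\eta_0$ from Lemma 2, and fix a large $t_0$. Put $\tau'_0=t_0$. For $i\ge1$, let $\tau_i$ be the first $n\ge\tau'_{i-1}$ with $x_n\in U$, and let $\tau'_i$ be the first later time that is not $k^\star$-stable. By Lemma 2(ii), $\mathbb P(\tau_i<\infty)\le2^{1-i}$.

**Stable phases.** For $\tau_i\le n<\tau'_i$, (8) without the terms $1/n$ gives $\langle u,\bar g_n\rangle\ge cq_n$. By (6),
$$\mathbb E_n\langle u,x_{n+1}-x_n\rangle\ge cq_n/\rho_n-Ch_n.$$
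Over the part of the phase up to time $T$, the increments $\langle u,x_{n+1}-x_n\rangle$ sum to at most 2. By (13), the expected regret of this part, given $\mathcal F_{\tau_i}$, is at most
$$C\rho_T(1+V_{T+1})\le C\ell_T^{\,p-\nu+1}.$$

**Search phases.** Apply Lemma 3 on consecutive intervals of clock length at most $\Lambda+1$. For $t_0\le t\le n$, this gives
$$\mathbb P_t(x_t,\dots,x_n\notin U)\le Ce^{-c(V_n-V_t)}\le C(t/n)^2.$$
The last step holds for large $t_0$ because $nh_n\to\infty$. A search that starts at time $t$ therefore has expected length at most $Ct$. In particular, the expected regret before $\tau_1$ is at most $C$.

Given $\mathcal F_{\tau_i}$, the expected regret up to time $T$ of the search that starts at $\tau'_i$ is at most
$$C\,\mathbb E\big[\tau'_i\mathbf 1\{\tau'_i\le T\}\mid\mathcal F_{\tau_i}\big]\le C\sum_{N\le T}\mathbb P(N\le\tau'_i<\infty\mid\mathcal F_{\tau_i})\le C\sum_{N\le T}N^{-\eta_0/\eta}.$$
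Here we used Lemma 2(i) with $\max\{N,\tau_i\}$ in place of $N$.

Multiplying both bounds by $\mathbb P(\tau_i<\infty)$ and summing over $i$ completes the proof. ∎

### C.5 Proof of Theorem 4

(i) For $x\in\mathbb S$, the score $\langle x,\phi_a\rangle$ is a nonconstant trigonometric polynomial of degree at most 2, evaluated at $\omega_a$. Such a polynomial takes each value at most four times per period, so $|F(x)|\le4$. Trigonometric polynomials of degree at most 2 interpolate arbitrary values at up to five points. Interpolating the rewards on $F(x)$ and dropping the constant term gives Assumption 3.

For any $a$ and $b$, possibly equal, the degree-2 polynomial
$$-\big(1-\cos(\omega-\omega_a)\big)\big(1-\cos(\omega-\omega_b)\big)$$
is maximized exactly at $\omega_a$ and $\omega_b$. So every action is a vertex and every two are adjacent. By Proposition 2(iii), the optimal action is the only locally optimal one. Theorems 2 and 3 apply.

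(ii) Almost surely, any $d+1$ or fewer of the features are affinely independent. Assumption 3 then follows as in Proposition 2(i).

A cap $\{x\in\mathbb S:\langle x,u\rangle\ge\epsilon\}$ has normalized measure at most $e^{-d\epsilon^2/2}$ (Ball, 1997). So with probability at least $1-K^2e^{-d/18}\ge1-\delta$, all $a\ne b$ satisfy $|\langle\phi_a,\phi_b\rangle|<1/3$. On this event, $\phi_a$ exposes action $a$. The vector $\phi_a+\phi_b$ gives $a$ and $b$ the same score, which exceeds $2/3$, and gives every other action a score below $2/3$. Again every two actions are adjacent vertices.

(iii) If some $\phi_a$ lies in the convex hull of the other features, then $\pi_\theta(a)\le1/2$ for all $\theta$. It suffices to make $a$ optimal.

Otherwise the polytope has $K\ge5$ vertices. Its edge graph is planar, so two vertices $a$ and $k$ are not adjacent. Make $a$ the best action and $k$ the second best. The edges at $\phi_k$ generate the cone of feasible directions there, so
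$$\phi_a-\phi_k=\sum_{b\text{ adjacent to }k}\lambda_b(\phi_b-\phi_k),\qquad\lambda_b\ge0.$$
The sum $A=\sum_b\lambda_b$ exceeds 1, since otherwise $\phi_a$ would lie in the convex hull of the others. All neighbors of $k$ are worse than $k$, so $\pi_\theta(a)\le e^{-Am_k(\theta)}$.

Choose $\chi\in(1/A,1)$. Then (a) implies (b) for large $n$, and any $u$ exposing $\phi_k$ has $m_k(u)>0$. By Lemma 2(ii), either algorithm converges to $k$ with positive probability. ∎

## D Proofs of Section 6

We prove Theorem 5 by backward induction over the layers. Fix a layer, and suppose that all later layers converge almost surely to their optimal policies. On this layer, $Q^{\pi_t}$ is a continuous function of the later policies, so $Q^{\pi_t}\to Q^\star$ almost surely.

Define the comparisons of the layer using $Q^\star$. The computation in Lemma 1 gives the two norm bounds in (2), and the formula for $\bar g_t$ with
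$$c_t(j)=\mu_t(s)\big(Q^{\pi_t}(s,a)-Q^{\pi_t}(s,b)\big).$$
Here $\mu_t(s)\in[\mu(s),1]$ is the conditional probability that episode $t$ visits $s$.

Let $\tau_N$ be the first $t\ge N$ at which one of these differences is less than half of the corresponding difference for $Q^\star$. Then $\mathbb P(\tau_N=\infty)\to1$ as $N\to\infty$.

Consider an auxiliary process that equals the layer's parameter up to time $\tau_N$. From then on it uses the same noise and the gradient $g_t=\sum_jq_t(j)f_j$, evaluated at its own parameter. This process satisfies (2) for all $t\ge N$ with deterministic constants, and $\mathbb E\|\theta_N\|^2<\infty$.

The convergence proofs of Theorems 1 and 2 need nothing more. They do not use the Markov property, and (12) follows by summing (11) from time $N$. So the auxiliary process converges almost surely to the layer's optimal policy. It coincides with the true process on $\{\tau_N=\infty\}$. Letting $N\to\infty$ completes the induction. ∎

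## E Technical Tools

We use the following standard facts.

- **Lévy's zero–one law.** If $\mathcal A\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P_t(\mathcal A)\to\mathbf 1_{\mathcal A}$ almost surely.
- **Kolmogorov's strong law.** If the $Y_n$ are independent and centered, $\ell_n\uparrow\infty$, and $\sum_n\mathrm{Var}(Y_n)/\ell_n^2<\infty$, then $\ell_n^{-1}\sum_{i\le n}Y_i\to0$ almost surely.
- **Polytopes** (Ziegler, 1995). The edges at a vertex generate the cone of feasible directions there. In dimension at most three, the edge graph is planar.

The last tool is a discrete-time version of Hopf's barrier argument. It allows a favorable drift $b_n$ that is arbitrarily large compared with the noise.

**Lemma 5.** *Fix $y_0,y_+\in(y_-,1]$, $C_0\ge1$ and $\Lambda>0$. There are $\varepsilon,\beta>0$, depending only on these numbers, with the following property.*

*Let $(y_n)_{t\le n\le t'}$ be adapted, with $y_n\le1$ and increments $\Delta_n=y_{n+1}-y_n$. Let $h_n\in[0,\varepsilon]$ be deterministic, with $\sum_{t\le n<t'}h_n\ge\Lambda$. Suppose that, whenever $y_n\in[y_-,y_+]$, there is an $\mathcal F_n$-measurable $b_n\ge0$ such that*
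$$\mathbb E_n\Delta_n\ge b_n-C_0h_n,\qquad\mathbb E_n\Delta_n^2\ge\frac{h_n}{C_0}-\varepsilon(b_n+h_n),\qquad\mathbb E_n|\Delta_n|^3\le\varepsilon(b_n+h_n).$$
*Then $\mathbb P_t(\max_{t\le n\le t'}y_n>y_+)\ge\beta$ on $\{y_t\ge y_0\}$.*

*Proof.* Let $A\ge1$ be large, and set $\varepsilon=A^{-3}$ and $M=A^2/(8C_0)$. The inequality $e^z\ge1+z+z^2/2+z^3/6$ holds for all real $z$. So when $y_n\in[y_-,y_+]$,
$$\mathbb E_ne^{A\Delta_n}\ge1+(A-1)b_n+\Big(\frac{A^2}{2C_0}-AC_0-1\Big)h_n\ge1+2Mh_n\ge e^{Mh_n}.$$
The last step uses $Mh_n\le1$.

Hence $\exp(Ay_n-M\sum_{t\le i<n}h_i)$, stopped when $y_n$ first lies outside $[y_-,y_+]$, is a bounded submartingale. By time $t'$, the process has exited below, has not exited, or has exited above. On $\{y_t\ge y_0\}$, optional stopping therefore gives
$$e^{Ay_0}\le e^{Ay_-}+e^{A-M\Lambda}+e^A\,\mathbb P_t\Big(\max_{t\le n\le t'}y_n>y_+\Big).$$
Since $y_-<y_0$ and $M$ is quadratic in $A$, the first two terms sum to at most $e^{Ay_0}/2$ for large $A$. The claim follows with $\beta=e^{A(y_0-1)}/2$. ∎
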